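\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\allowdisplaybreaks
\newcommand{\EE}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Prob}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\Regret}{\mathcal{R}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Regret of Maximin UCB:\\ A Short Proof and a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maximin UCB learns the frequency band on which the worst-served node of an
energy harvesting network collects the most energy. Ghosh, Verma, and Hanawal
stated that its regret over $n$ rounds obeys the standard UCB bound for any
number $p$ of nodes. In that generality the statement is false. We give a short
proof of the bound, with the same algorithm and constants, for
$p\le\frac12 n\log^2 n$, and a counterexample for $p\ge160\,n\log^2 n$ and
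$n\ge10^5$. The proof takes the expectation of one inequality, written at the
last selection of a channel. It has no good event and no parameter to tune, and
it gives the problem dependent and problem independent bounds together.
\end{abstract}

\begin{IEEEkeywords}
Multi-Armed Bandits, Upper Confidence Bound, Energy Harvesting, Fairness,
Wald's Equation
\end{IEEEkeywords}

\section{Introduction}

A wirelessly charged sensor network is only as durable as its weakest node. If
the energy source can transmit on one of several channels, it should therefore
learn which channel maximizes the smallest mean energy harvested. Ghosh, Verma,
and Hanawal \cite{GVH} formulated this task as the Maximin Multi-Armed Bandits
(MAB) problem and proposed the algorithm Maximin UCB. For $m$ channels with gaps
$\Delta_i$, $\sigma$-sub-Gaussian rewards, and confidence parameter
$\delta=1/n^2$, their main theorem asserts that the regret satisfies
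\begin{equation}\label{eq:claim}
\Regret_n\le3\sum_{i=1}^m\Delta_i
+\sum_{i:\Delta_i>0}\frac{16\sigma^2\log n}{\Delta_i}
\end{equation}
for any number $p$ of nodes. From this they deduce
\begin{equation}\label{eq:claim2}
\Regret_n\le8\sigma\sqrt{nm\log n}+3\sum_{i=1}^m\Delta_i .
\end{equation}

We do not prove \eqref{eq:claim} for every $p$, because it does not hold for
every $p$. The index of the optimal channel is too low as soon as \emph{one}
node is sufficiently underestimated. This event is a union over the nodes, but
Claim~2 in the proof in \cite{GVH} bounds its probability by a product. Putting
a union bound in that step changes the constant $3$ into $p+2$, so it does not
recover \eqref{eq:claim}. We use a different and shorter argument, which
recovers \eqref{eq:claim} on its whole range of validity, up to a constant
factor in $p$. Our contributions are the following:
\begin{itemize}
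\item In Section~\ref{sec:algorithm}, we bound the regret for all $n$, $p$, and
$\delta$. The bound gives \eqref{eq:claim} and \eqref{eq:claim2} when
$\delta=1/n^2$ and $p\le\frac12n\log^2n$.
\item In Section~\ref{sec:nodes}, we show that the order $n\log^2n$ is the best
possible for \eqref{eq:claim}, and that no other policy satisfies
\eqref{eq:claim} for all $p$.
\end{itemize}

\noindent\textbf{Related Work:}
The argument in \cite{GVH} follows the textbook analysis
\cite[Theorems 7.1 and 7.2]{LS} of UCB \cite{ACF}, which is the simplest earlier
proof we know for $p=1$. It introduces a sample cutoff and a good event, shows
by contradiction that the cutoff is respected on that event, bounds the two ways
in which the event can fail, and tunes the cutoff and an auxiliary constant. A
further threshold on the gaps gives \eqref{eq:claim2}. Our proof drops the good
event, the contradiction, all three parameters, and the tail bound for the
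sub-optimal channel. In their place it uses Wald's equation, which takes one
line to prove here, and two elementary integrals.

The ingredients are classical. Treating the number of selections as a boundary
crossing time goes back to Lai \cite{Lai} and to Katehakis and Robbins
\cite{KR}. The closest work in that line is by Ren and Zhang \cite{RZ}, who
obtain finite-time bounds with sharp leading constants for scalar Gaussian
rewards. Indices are compared at the last selection, on a good event, in
\cite{KZ}. The largest shortfall of the optimal index is used in the analysis of
MOSS \cite{AB}, \cite[Chapter 9]{LS}. Wald's equation and our bound on the last
summand are standard in renewal theory \cite{Gut}. Our part is to combine these
into the single inequality \eqref{eq:key} below. Related max-min and
multi-objective analyses \cite{WS,Shi} widen the confidence intervals to pay for
a union bound over arms or coordinates. We know of no earlier correction of
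\eqref{eq:claim}.

\section{Problem Setting}

There are $m$ channels and $p$ nodes. The $r$-th time that the source selects
channel $i$, it observes the energies $X^{(r)}_{i1},\dots,X^{(r)}_{ip}$.
Indexing rewards by selections is equivalent to indexing them by rounds
\cite[Section 4.6]{LS}. The reward vectors are independent across $i$ and $r$,
and identically distributed in $r$. Each $X^{(r)}_{ij}$ has mean $\mu_{ij}$ and
is $\sigma$-sub-Gaussian, that is,
\[
\EE{e^{\lambda(X^{(r)}_{ij}-\mu_{ij})}}\le e^{\lambda^2\sigma^2/2}
\qquad(\lambda\in\mathbb R).
\]
The nodes are also assumed independent in \cite{GVH}. Our upper bounds do not
need this assumption, and our counterexamples satisfy it.

Let $\mu^*=\max_i\min_j\mu_{ij}$, attained at channel $i^*$, and let
$\Delta_i=\mu^*-\min_j\mu_{ij}$. If $I_t$ is the channel selected in round $t$
and $T_i(t)$ counts the selections of $i$ in the first $t$ rounds, the regret is
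\begin{equation}\label{eq:regret}
\Regret_n=\sum_{t=1}^n\EE{\Delta_{I_t}}=\sum_{i=1}^m\Delta_i\EE{T_i(n)}.
\end{equation}
Logarithms are natural.

\section{Algorithm}\label{sec:algorithm}

We analyze the algorithm of \cite{GVH} without modification. Write
$\hat\mu^{(s)}_{ij}=\frac1s\sum_{r\le s}X^{(r)}_{ij}$. After $s$ selections,
channel $i$ has index
\[
U_i(s)=\min_{j\in[p]}\hat\mu^{(s)}_{ij}
+\sqrt{\frac{2\sigma^2\log(1/\delta)}{s}}.
\]

\begin{algorithm}[H]
\renewcommand{\thealgorithm}{Maximin UCB}
\floatname{algorithm}{}
\caption{}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $m,p,\sigma$, and $\delta\in(0,1)$
\STATE In rounds $t\le m$, take $I_t=t$
\STATE In rounds $t>m$, take $I_t\in\arg\max_i U_i(T_i(t-1))$
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis}

Both of our bounds are expressed through
\[
K=1+\sqrt{2\log(1/\delta)}+2\sqrt{\frac{np\delta}{\log(1/\delta)}}.
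\]

\begin{thm}\label{thm:main}
For all $n$, $p$, and $\delta\in(0,1)$, the regret of Maximin UCB satisfies
\[
\Regret_n\le2\sum_{i=1}^m\Delta_i
+\sum_{i:\Delta_i>0}\frac{K^2\sigma^2}{\Delta_i}.
\]
If $\delta=1/n^2$ and $p\le\frac12n\log^2n$, then $K\le4\sqrt{\log n}$, and so
\eqref{eq:claim} holds.
\end{thm}

\begin{thm}\label{thm:free}
For all $n$, $p$, and $\delta\in(0,1)$, the regret of Maximin UCB satisfies
\[
\Regret_n\le K\sigma\sqrt{nm}+\sum_{i=1}^m\Delta_i .
\]
If $\delta=1/n^2$ and $p\le\frac12n\log^2n$, then \eqref{eq:claim2} holds, even
with $4$ and $1$ in place of $8$ and $3$.
\end{thm}

Larger networks only need a smaller $\delta$. Let $N=\max\{n,p\}\ge5$ and
$\delta=1/N^2$. Then
$K\le1+2\sqrt{\log N}+\sqrt{2/\log N}\le4\sqrt{\log N}$. With this choice,
\eqref{eq:claim} and \eqref{eq:claim2} hold for \emph{every} $p$ once $\log n$
is replaced by $\log N$. For $n\le4$ both bounds are trivial, since no
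sub-optimal channel is selected more than three times.

\section{Regret v/s Number of Nodes}\label{sec:nodes}

In a very large network, some node is likely to report an unusually low energy
on the first use of the optimal channel. That channel may then never be tried
again.

\begin{thm}\label{thm:counter}
Let $n\ge10^5$, $\delta=1/n^2$, $\sigma=1$, and $p\ge160\,n\log^2n$. There is an
instance with two channels and $p$ independent nodes on which Maximin UCB
violates \eqref{eq:claim}. If $p\ge8n^2$, its regret there is at least
$0.49\,n/\sqrt{\log n}$, which also violates \eqref{eq:claim2}.
\end{thm}

A different algorithm cannot remove the dependence on $p$.

\begin{thm}\label{thm:any}
For all $n$ and $p$ and every policy, there is an instance with two channels,
independent Gaussian rewards of variance $1$, and gap
$\Delta=\sqrt{\log(1+p/4)/n}$ on which $\Regret_n\ge n\Delta/4$.
\end{thm}

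On this instance \eqref{eq:claim} would imply
$n/4\le3+16n\log n/\log(1+p/4)$, which is false for any $n>12$ once $p$ is large.

These effects lie far outside the simulations in \cite{GVH}, which use
$n=50000$, $p\le8$, and $\delta=1/n$. For those values Theorem~\ref{thm:main}
applies with $K^2<55$, whereas $16\log n>173$. At the same horizon with
$\delta=1/n^2$, it gives \eqref{eq:claim} for up to $2.9$ million nodes.

\section{Conclusion and Future Extensions}

One comparison of indices, averaged by Wald's equation, gives both regret bounds
for Maximin UCB. The bound \eqref{eq:claim} holds up to order $n\log^2n$ nodes
and fails beyond that order. We have not optimized the constants $1/2$ and
$160$, and the exact threshold between them remains to be determined.

\section{Appendix}

The upper bounds use only the following basic facts.

\begin{lem}[{\cite[Lemma 5.4, Corollary 5.5]{LS}}]\label{lem:subg}
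If $Y_1,Y_2,\dots$ are independent, centered, and $1$-sub-Gaussian, then
$\EE{Y_r^2}\le1$, and
$\Prob{\frac1s\sum_{r\le s}Y_r\le-\epsilon}\le e^{-s\epsilon^2/2}$ for all
$\epsilon\ge0$.
\end{lem}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Rescale so that $\sigma=1$. Assume $n\ge m$, since otherwise
$\Regret_n\le\sum_i\Delta_i$. Put $\beta=\sqrt{2\log(1/\delta)}$, and let
\[
D=\max_{s\in[n]}\,\bigl(\mu^*-U_{i^*}(s)\bigr)^+
\]
be the largest shortfall of the optimal index. Fix a channel $i$ and a node $k$
with $\mu_{ik}=\mu^*-\Delta_i$. Write $T=T_i(n)\ge1$, $\tau=\EE T$,
$Y_r=X^{(r)}_{ik}-\mu_{ik}$, and $S_s=Y_1+\dots+Y_s$.

If $T\ge2$, channel $i$ had the highest index at its last selection, so
\[
\mu^*-D\le U_i(T-1)\le\mu_{ik}+\frac{S_{T-1}}{T-1}+\frac{\beta}{\sqrt{T-1}}.
\]
Multiplying by $T-1$ and using $S_{T-1}\le S_T+|Y_T|$ gives
\begin{equation}\label{eq:path}
\Delta_i(T-1)\le S_T+|Y_T|+\beta\sqrt T+TD ,
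\end{equation}
which also holds when $T=1$. We take expectations term by term.

Whether channel $i$ is selected an $r$-th time is decided before $Y_r$ is
observed, so $\{T\ge r\}$ is independent of $Y_r$. This gives Wald's equation
\[
\mathbb E\sum_{r\le T}f(Y_r)=\sum_{r\le n}\Prob{T\ge r}\EE{f(Y_r)}
=\tau\,\EE{f(Y_1)}.
\]
The choices $f(y)=y$ and $f(y)=y^2$ show that $\EE{S_T}=0$ and
$\EE{Y_T^2}\le\tau$. By Jensen's inequality, $\mathbb E|Y_T|$ and
$\mathbb E\sqrt T$ are both at most $\sqrt\tau$.

For the last term, let $x>0$. If $D>x$, then
$\hat\mu^{(s)}_{i^*j}-\mu_{i^*j}<-x-\beta/\sqrt s$ for some $j$ and $s$. By
Lemma~\ref{lem:subg},
\begin{align*}
\Prob{D>x}&\le p\sum_{s\ge1}e^{-(\beta+x\sqrt s)^2/2}\\
&\le p\delta\int_0^\infty e^{-\beta x\sqrt s}\,ds=\frac{2p\delta}{\beta^2x^2}.
\end{align*}
Set $c=2np\delta/\beta^2$. Since $T\le n$,
\begin{align*}
\EE{TD}&=\int_0^\infty\EE{T\,\mathbf 1\{D>x\}}dx\\
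&\le\int_0^\infty\min\{\tau,\,c/x^2\}\,dx=2\sqrt{c\tau}.
\end{align*}
As $K=1+\beta+2\sqrt c$, the expectation of \eqref{eq:path} yields
\begin{equation}\label{eq:key}
\boxed{\;\Delta_i(\tau-1)\le K\sqrt\tau\;}
\end{equation}
For $\Delta_i>0$ we get $\tau-2\le(\tau-1)^2/\tau\le K^2/\Delta_i^2$, and
\eqref{eq:regret} gives the regret bound.

Finally, let $\delta=1/n^2$ and $1\le p\le\frac12n\log^2n$. This forces
$n\ge3$, so $\log n>1$ and
\[
K=1+2\sqrt{\log n}+\sqrt{\frac{2p}{n\log n}}\le4\sqrt{\log n}.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:free}]
Again take $\sigma=1$ and $n\ge m$. Sum \eqref{eq:key} over $i$, and use
$\sum_i\sqrt{\EE{T_i(n)}}\le\sqrt{nm}$, which is the Cauchy--Schwarz inequality.
\end{proof}

To check that our counterexample is sub-Gaussian, we use an inequality of Kearns
and Saul, as proved by Berend and Kontorovich.

\begin{lem}[{\cite{KS}, \cite[Theorem 4]{BK}}]\label{lem:ks}
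If $B$ is Bernoulli with mean $q\in(0,\frac12)$, then for all real $\lambda$,
\[
\EE{e^{\lambda(B-q)}}\le
\exp\left(\frac{(1-2q)\lambda^2}{4\log((1-q)/q)}\right).
\]
\end{lem}

\begin{proof}[\bf Proof of Theorem \ref{thm:counter}]
Put $\ell=\log n>11.5$, $\beta=2\sqrt\ell$, $h=\beta+1/\sqrt\ell$, and
\[
q=e^{-h^2/2}=\frac{e^{-2-1/(2\ell)}}{n^2}
\in\left[\frac1{8n^2},\frac1{n^2}\right].
\]
On channel $1$, each node independently harvests $0$ with probability $q$ and
$h$ otherwise. On channel $2$, each node always harvests $\beta$. By
Lemma~\ref{lem:ks}, the rewards on channel $1$ are sub-Gaussian with squared
parameter
\[
\frac{h^2(1-2q)}{2\log((1-q)/q)}
=\frac{(1-2q)\log(1/q)}{\log(1/q)+\log(1-q)}\le1,
\]
because $-\log(1-q)\le2q\le2q\log(1/q)$. Channel $1$ is optimal, and
\[
\Delta_2=h(1-q)-\beta=\frac{1-(2\ell+1)q}{\sqrt\ell}
\in\left[\frac{0.99}{\sqrt\ell},\frac1{\sqrt\ell}\right].
\]

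Suppose some node reports $0$ at the first selection of channel $1$. Then
$U_1(1)=\beta<\beta+\beta/\sqrt s=U_2(s)$ for every $s$, so $T_2(n)=n-1$. Since
$(1-q)^p\le1/(1+pq)$,
\begin{equation}\label{eq:lock}
\EE{T_2(n)}\ge(n-1)\frac{pq}{1+pq}.
\end{equation}

If $p\ge160n\ell^2$, then $pq\ge20\ell^2/n$. The right side of \eqref{eq:lock}
increases with $pq$, and $20\ell^2/n<0.03$ for $n\ge10^5$. Hence
$\EE{T_2(n)}>19\ell^2$. But \eqref{eq:claim} would give
$\EE{T_2(n)}\le3+16\ell/\Delta_2^2<17\ell^2$.

If $p\ge8n^2$, then $pq\ge1$, and \eqref{eq:lock} gives
$\Regret_n\ge\Delta_2(n-1)/2\ge0.49\,n/\sqrt\ell$. Since $\sqrt n>27\ell$ for
$n\ge10^5$, this exceeds $13\sqrt{n\ell}$. The right side of \eqref{eq:claim2}
is less than $12\sqrt{n\ell}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:any}]
We use the standard second moment method for mixtures \cite{IS}. The sample
space consists of the first $n$ reward vectors of each channel and any
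randomization of the policy. Under $\mathbb P_0$, let all rewards be independent
standard Gaussians. One of the two channels, say $i$, has
$\mathbb E_0[T_i(n)]\ge n/2$. For $j\in[p]$, obtain $\mathbb P_j$ by lowering
$\mu_{ij}$ to $-\Delta$, so that channel $i$ has gap $\Delta$. The likelihood
ratios
\[
\frac{d\mathbb P_j}{d\mathbb P_0}
=\exp\Bigl(-\Delta\sum_{r\le n}X^{(r)}_{ij}-\frac{n\Delta^2}2\Bigr)
\]
are independent under $\mathbb P_0$, with mean $1$ and variance
$e^{n\Delta^2}-1=p/4$. Their average $\Lambda$ therefore has mean $1$ and
standard deviation $1/2$. As $T_i(n)\in[0,n]$ has standard deviation at most
$n/2$, the Cauchy--Schwarz inequality gives
\[
\frac1p\sum_{j=1}^p\mathbb E_j[T_i(n)]=\mathbb E_0[T_i(n)\Lambda]
\ge\frac n2-\frac n2\cdot\frac12=\frac n4 .
\]
Thus $\Regret_n\ge n\Delta/4$ under some $\mathbb P_j$.
\end{proof}

\end{document}
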